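# Nonconvex Stochastic Bilevel Optimization under First-Moment Smoothness: Optimal Rates for Every Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates under heavy-tailed noise are normally stated for a tail index $s\le 2$, since moments above the variance are not expected to change the exponent. We show that they do change it in the decentralized bilevel model of Zhang, Zhang, Liang and Gao, where sample gradients and Hessians are Lipschitz only in first moment. In that model the optimal number of queries is $\Theta(\epsilon^{-4-2/(s-1)})$ for every $s\in(1,\infty]$. If the condition is imposed on sample gradients alone, which admits hinge-type losses, it is $\Theta(\epsilon^{-5-1/(s-1)})$ for $s\ge2$. Both rates are cases of one formula that covers all orders of population and sample smoothness. The formula also determines exactly when the single-level exponent $3$ can be reached. The lower bound holds for all randomized algorithms, even with sample reuse and derivatives of every order. A normalized first-order method without clipping attains it under the Polyak–Łojasiewicz condition, with a logarithmic loss only at the threshold for exponent $3$.

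## 1 Introduction

In stochastic bilevel optimization, one loss is minimized over the solutions of another, and both are observed through samples. Zhang, Zhang, Liang and Gao [1] study this problem on a network of $K$ workers. Their lower level satisfies the Polyak–Łojasiewicz (PL) condition, and their gradient noise has a finite moment of order $s\in(1,2]$. For a normalized variance-reduced method they state a total cost of $O(\epsilon^{-5s/(2(s-1))})$, which is $\epsilon^{-5}$ at $s=2$. They note that reaching the single-level rate $\epsilon^{-3}$ is open.

Their smoothness assumption is unusual. It reads
$$\mathbb E\|\nabla^j g(z;\xi)-\nabla^j g(z';\xi)\|\le \ell\|z-z'\|,\qquad j=1,2,$$
with no square inside the expectation. Conditions of this form are natural. A sample gradient that jumps across a randomly placed kink satisfies the case $j=1$, although it is not mean-square Lipschitz. We ask how fast an algorithm can be under such conditions, and how light the noise must be for a given rate.

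Existing lower bounds do not answer this question, for three reasons.

1. **Rare large responses are no longer sufficient.** Known hard oracles reveal a direction through one large response of small probability. A bound on a moment above two restricts such responses.
2. **The upper-level function is too smooth to carry the usual chain.** Known instances place a chain of length scale $\epsilon$ in the upper level. Here both levels have Lipschitz Hessians.
3. **Samples are functions.** An algorithm can evaluate one sample at several points and cancel part of its noise.

We address these points with a tree-shaped hard function whose directions leak only through occasional, weakly biased bits. We also give an algorithm that matches the resulting bound. Suppose the population losses have $p+1$ Lipschitz derivatives and the samples have $n$ derivatives that are Lipschitz in first moment. For $s\ge2$ the optimal exponent of $1/\epsilon$ is
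$$3+\frac1p\Big(3-n\,\frac{s-2}{s-1}\Big)_+ .$$
Thus **neither first-moment smoothness nor tails lighter than finite variance improve the exponent alone, but together they do**. Under the assumptions of [1], the rate $\epsilon^{-5}$ is attainable exactly when $s\ge3$, and $\epsilon^{-3}$ is unattainable even with bounded noise.

## 2 Related Work

### 2.1 Stochastic Bilevel Optimization

Penalty methods for nonconvex lower levels were analyzed in [2, 3]. For a strongly convex lower level, first-order methods achieve $\epsilon^{-6}$ under finite variance and $\epsilon^{-4}$ under mean-square smoothness [4]. They achieve $\epsilon^{-3}$ when the individual sample Hessians are also Lipschitz [5].

The closest lower bounds are recent. Gu, Wu and Yang [6] and Zhang et al. [7] prove $\Omega(\epsilon^{-6})$ under finite variance. Pan and Yang [8] and Wu et al. [9] prove $\Theta(\epsilon^{-4-2/p})$ when the higher smoothness concerns only the lower variable. These results use a fresh sample for each query, require no noise moment above two, and do not require a jointly Lipschitz upper-level Hessian.

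From [6, 8, 9] we take the idea of coupling a hidden term to the lower variable within a narrow window. Chains with soft projection and a quadratic regularizer come from [10], and Bernoulli thinning comes from [11]. Biased-bit oracles are classical in convex optimization [12]. The new parts of our lower bound are the multiscale tree and the joint choice of thinning and bias.

Our algorithm tracks an adjoint variable as in [13] and uses finite differences as in [5, 8]. Its estimator combines recursive differences [14], derivative-based increments [15], and a dyadic schedule of the kind used in [16].

### 2.2 Stochastic Optimization under Heavy-Tailed Noise

For single-level problems with $s\le2$, the optimal exponent is $(3s-2)/(s-1)$ [17, 18], also on networks [19]. Fradin et al. [20] treat smoothness in a moment between one and two. Their bounds, again for $s\le2$, show no gain from first-moment smoothness.

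For bilevel problems with a strongly convex lower level and $s\le2$, Liu and Luo [21] obtain the upper exponent $(4s-2)/(s-1)$ and the lower exponent $(3s-2)/(s-1)$. Our theorem closes that gap as a special case. Our main subject is $s>2$, which these works do not treat.

## 3 Problem Setup

### 3.1 Problem Definition

Workers $k=1,\dots,K$ lie on a connected graph. Put $f=\frac1K\sum_k f^{(k)}$ and $g=\frac1K\sum_k g^{(k)}$. The goal is to find $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$, where
$$\Phi(x)=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),\qquad x\in\mathbb R^{d_1}.$$
We write $z=(x,y)$, $h_\delta=\delta f+g$ and $g^*(x)=\min_y g(x,y)$.

### 3.2 Oracle Model

Worker $k$ holds an i.i.d. sequence $\xi^{(k)}_1,\xi^{(k)}_2,\dots$, independent of the other workers. A query $(k,i,z)$ returns $\nabla f^{(k)}(z;\xi_i^{(k)})$ and $\nabla g^{(k)}(z;\xi_i^{(k)})$. Queries are adaptive and may revisit a sample. Every query is counted.

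### 3.3 Assumptions

Fix integers $p\ge1$ and $0\le n\le p+1$, and a tail index $s\in(1,\infty]$. Below, $F$ stands for any $f^{(k)}$ or $g^{(k)}$.

**Assumption 3.1 (Population smoothness).**

1. $\nabla^jF$ is $\ell$-Lipschitz for $1\le j\le p+1$, and $\|\nabla_2f^{(k)}\|\le\ell$.
2. For some $\bar\delta>0$ and all $\delta\in[0,\bar\delta]$, we have $\|\nabla_2h_\delta\|^2\ge2\mu(h_\delta-\min_yh_\delta)$ everywhere.
3. $\Phi(0)-\inf\Phi\le\Delta_0$ and $g(0,0)-g^*(0)\le\Delta_0$.

**Assumption 3.2 (Noise).** Sample gradients are unbiased, and $\|\nabla F(z;\xi)-\nabla F(z)\|_{L^s}\le\sigma$ for every $z$.

**Assumption 3.3 (First-moment smoothness).** For $1\le j\le n$,
$$\mathbb E\|\nabla^jF(z;\xi)-\nabla^jF(z';\xi)\|\le\ell\|z-z'\|.$$

Sample derivatives are jointly measurable. For $1\le j<n$, $\nabla^jF(\cdot;\xi)$ is recovered from $\nabla^{j+1}F(\cdot;\xi)$ by integration along segments. The top derivative may be discontinuous.

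The smoothness, PL and noise assumptions of [1] are the case $p=1$, $n=2$, $s\le2$, with the PL condition taken for all small $\delta$ as in [3].

For an example with $n=1$, take
$$g(z;\xi)=\tfrac\mu2\|y\|^2+(\langle a,z\rangle-b)_+,$$
where $a$ is a random unit vector and $b$ is an independent standard Gaussian. The noise is bounded, and the population loss is smooth to every order. The kink separates nearby points $z,z'$ with probability $O(\|z-z'\|)$. So the conditions on $g$ hold with $n=1$, $s=\infty$ and any $p$, while mean-square smoothness fails.

**Notations.** Let $\kappa=\ell/\mu$ and $s'=s/(s-1)$, with $s'=1$ at $s=\infty$. Put
$$\bar s=\min\{s,2\},\qquad q=\max\{s',2\},\qquad \gamma=n(2-s')_+ .$$
Thus $\gamma=n\frac{s-2}{s-1}$ for $s\ge2$. Tensor norms are operator norms. Constants $C$, and those hidden in $O,\Omega,\Theta$, depend only on $p,n,s,\ell,\mu,\sigma,\Delta_0$.

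## 4 A Hard Instance and a Matching Normalized Algorithm

### 4.1 Hard Instance Design

**A progress function on a tree.** Take a complete binary tree of height $J\ge1$ and number its nodes in post-order. Let $o$ be the root, $|w|$ the height of a node $w$, and $w_L,w_R$ its children.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Set
$$\psi(a)=\int_{-\infty}^a\chi,\qquad\theta(a)=\chi(a/2),\qquad\rho_j=(3/2)^j,\qquad V_j=12\cdot2^j-10\rho_j .$$
Each node has a variable $a_w\in(-1,1)$. Write $\theta_w=\theta(a_w)$. For $|w|=j$, define
$$
\begin{aligned}
I_w&=\begin{cases}1+a_w,&j=0,\\ P_{w_L}+\theta_{w_L}P_{w_R}+\theta_{w_R}\rho_j(1+a_w),&j\ge1,\end{cases}\\
P_w&=\rho_j\psi(a_w)+\theta_wV_j+(1-\theta_w)I_w .
\end{aligned}\tag{4.1}
$$
Once $a_w\ge\frac12$, the term $I_w$ is replaced by the constant $V_j$. Thus accumulated progress is handed to nodes higher in the tree.

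To separate the heights, define
$$\omega_o=1,\qquad\nu_w=\omega_w(1-\theta_w),\qquad\omega_{w_L}=\nu_w,\qquad\omega_{w_R}=\nu_w\theta_{w_L}.$$
Unrolling (4.1) gives $P_o=\sum_{j=0}^JQ_j$, where
$$Q_j=\sum_{|w|=j}\omega_w\Big[\rho_j\psi(a_w)+V_j\theta_w+(1-\theta_w)\theta_{w_R}\rho_j(1+a_w)\Big].\tag{4.2}$$
For a leaf, the factor $\theta_{w_R}$ is read as $1$.

**Hidden keys.** Each node has a key $e_w\in\{\pm d^{-1/2}\}^d$ and a block $X_w\in\mathbb R^d$. We regard the functions above as functions of $X=(X_w)$ by setting
$$a_w=\langle e_w,S(X_w/\rho_{|w|})\rangle,\qquad S(v)=v/\sqrt{1+\|v\|^2}.$$

**The two levels.** Choose a small amplitude $\tau$ and a length $r\in[\tau^{1/p},1]$. Let
$$J=\lfloor\log_2(1/(\tau r))\rfloor,\qquad \lambda_j=2^{j/2}/\rho_j=(8/9)^{j/2}.$$
Fix a smooth, compactly supported $\phi$ with $\phi(t)=t$ on $[-1,1]$. For $y\in\mathbb R^{J+1}$ and a small constant $c>0$, put
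$$
\begin{aligned}
G_j(x,y)&=\frac{\tau r^2\rho_j}{\lambda_j}\,\phi\Big(\frac{y_j}{r\rho_j}\Big)Q_j(x/r),\\
g(x,y)&=\mu\|y\|^2-2\mu c\sum_jG_j(x,y),\\
f(x,y)&=-c\sum_j\lambda_jy_j+\frac{c^2\tau}{8r}\sum_w\frac{\|x_w\|^2}{\rho_{|w|}} .
\end{aligned}\tag{4.3}
$$
Every worker receives these functions. The function $f$ is noiseless and does not involve the keys.

**The samples.** Fix $\pi\in(0,1]$ and $\beta\in(0,\frac12]$. Independently for each leaf $w$, draw $b_w\sim\mathrm{Bernoulli}(\pi)$ and an independent vector $O_w\in\{\pm1\}^d$ with independent coordinates and mean $\beta\sqrt d\,e_w$. Then
$$Z_w=\frac{b_wO_w}{\pi\beta\sqrt d}$$
has mean $e_w$. A sample is $\xi=(Z_w)_w$. We obtain $g(\cdot;\xi)$ from $g$ by replacing the factor $1+a_w$ of each leaf in (4.2) with $1+\langle Z_w,S(X_w)\rangle$.

### 4.2 Algorithm Design

The algorithm maintains $W=(x,y,v)$, where $v\in\mathbb R^{d_2}$ is an adjoint variable. It estimates the field $\mathcal G=(A,R,D)$ given by
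$$A=\nabla_1f+\nabla^2_{12}g\,v,\qquad R=\nabla_2f+\nabla^2_{22}g\,v,\qquad D=\nabla_2g .$$
Let $\Pi_0,\dots,\Pi_p$ be the Lagrange polynomials for the nodes $0,\dots,p$. A first-order surrogate for $\mathcal G$ is
$$\mathcal G_r(W;\xi)=\Big(\nabla f(x,y;\xi)+\frac1r\sum_{i=0}^p\Pi_i'(0)\nabla g(x,y+irv;\xi),\ \ \nabla_2g(x,y;\xi)\Big).$$

In the operation $\mathrm{Avg}_B$, each worker averages an expression over $\lceil B/K\rceil$ fresh local samples. The results are then averaged exactly along a spanning tree. All workers therefore hold the same iterate.

For an integer $L$, set
$$r=2^{-L},\qquad\eta=r^p,\qquad m=r/\eta,\qquad T=\eta^{-2},\qquad\alpha=\min\{\gamma/2,\,7/4\}.$$
For $0\le l\le L$, define the batch sizes through
$$M_l=\sum_{j=0}^l(2^jr)^{\alpha-1},\quad u_l=(2^{-l}M_l^q)^{\frac1{q+1}},\quad U=\sum_{l=0}^Lu_l,\quad B_l=\Big(\frac{UM_l}{\eta u_l}\Big)^q.\tag{4.4}$$
With $\bar\ell=\ell(2+4\kappa)$, the step sizes are $\eta_x=\eta$, $\eta_y=2\kappa\eta$ and $\eta_v=4\bar\ell(\eta_x+\eta_y)/\mu$. Let $\mathrm{dir}(a)=a/\|a\|$ and $\mathrm{dir}(0)=0$.

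**Algorithm 1.** Start from $W_0=0$. For $t=0,\dots,T-1$:

1. Form $\hat{\mathcal G}_t=(\hat A_t,\hat R_t,\hat D_t)$ by the applicable rule.

   (a) If $m2^L$ divides $t$, set $\hat{\mathcal G}_t=\mathrm{Avg}_{B_L}[\mathcal G_r(W_t;\xi)]$.

   (b) If $t$ is an odd multiple of $m2^l$ with $0\le l<L$, let $t'=t-m2^l$ and set
   $$\hat{\mathcal G}_t=\hat{\mathcal G}_{t'}+\mathrm{Avg}_{B_l}[\mathcal G_r(W_t;\xi)-\mathcal G_r(W_{t'};\xi)].$$

   (c) If $m$ does not divide $t$, set
   $$\hat{\mathcal G}_t=\hat{\mathcal G}_{t-1}+\mathrm{Avg}_{B_0/m}\Big[\sum_{i=0}^p\big(\Pi_i(\tfrac1m)-\Pi_i(0)\big)\,\mathcal G_r\big(W_{t-1}+im(W_t-W_{t-1});\xi\big)\Big].$$

2. Update
$$
\begin{aligned}
x_{t+1}&=x_t-\eta_x\,\mathrm{dir}(\hat A_t),\qquad y_{t+1}=y_t-\eta_y\,\mathrm{dir}(\hat D_t),\\
v_{t+1}&=\big(1-\tfrac{\eta_v}{4\kappa}\big)v_t-\eta_v\,\mathrm{dir}(\hat R_t).
\end{aligned}
$$

Output $x_t$ for a uniformly random $t<T$.

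### 4.3 Optimal Convergence Rate

Define
$$\Gamma=\begin{cases}(1+1/p)(1+s'),&1<s\le2,\\ 3+(3-\gamma)_+/p,&2\le s\le\infty.\end{cases}$$

**Theorem 4.1 (Lower bound).** Let $\ell\ge3\mu>0$ and $\sigma,\Delta_0>0$. There is $c_0>0$ such that the following holds for all small $\epsilon$ and every $K$. For suitable $d_1=O(\epsilon^{-2}\log\frac1\epsilon)$ and $d_2=O(\log\frac1\epsilon)$, every randomized algorithm making at most $c_0\epsilon^{-\Gamma}$ queries in total has
$$\mathbb E\|\nabla\Phi(\hat x)\|>\epsilon$$
on some instance satisfying Assumptions 3.1–3.3.

In this instance, $f$ is a known convex quadratic and $g(x,\cdot)$ is strongly convex. The conclusion persists if a query returns the value and all derivatives of the sample.

**Theorem 4.2 (Upper bound).** Under Assumptions 3.1–3.3, for all small $\epsilon$, Algorithm 1 with a suitable $\eta=\Theta(\epsilon)$ achieves $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$. It uses $O(\epsilon^{-2})$ network averages and
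$$O\big(\epsilon^{-\Gamma}/K+\epsilon^{-2}\big)$$
queries per worker. If $\gamma=3$, the first term has an additional factor $\log^3(1/\epsilon)$.

For $p=1$, the bounds match up to constants, with the following exponents.

| Lipschitz in first moment | $1<s\le2$ | $2\le s<\infty$ | $s=\infty$ |
|---|---|---|---|
| Nothing ($n=0$) | $4+\frac2{s-1}$ | $6$ | $6$ |
| Gradients ($n=1$) | $4+\frac2{s-1}$ | $5+\frac1{s-1}$ | $5$ |
| Gradients and Hessians ($n=2$), as in [1] | $4+\frac2{s-1}$ | $4+\frac2{s-1}$ | $4$ |

The two theorems have four consequences.

1. **The rate in [1] needs a stronger hypothesis than the one written.** Its exponent $5s/(2(s-1))$ is below $\Gamma$ for $4/3<s\le2$. Our instances also meet the warm start used there, because their initial lower-level and penalized gaps are $O(\epsilon^2+\delta^2)$. The gradient-error lemmas of [1] bound second moments of sample gradient differences, so they use mean-square smoothness. We do not contradict the theorem under that hypothesis. For $s<4/3$, Algorithm 1 improves the stated rate.

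2. **The rate $\epsilon^{-3}$ is impossible under either reading.** The instance for $(p,n,s)=(1,2,\infty)$ also has mean-square Lipschitz gradients (Lemma A.6). Hence $\Omega(\epsilon^{-4})$ queries remain necessary if that condition is added to [1], even with bounded noise.

3. **Exponent $3$ has a sharp threshold.** It is attained exactly when $s>2$ and $n\frac{s-2}{s-1}\ge3$. No finite order of population smoothness replaces this condition. For example, the class with $n=1$ and bounded noise has complexity $\Theta(\epsilon^{-3-2/p})$.

4. **Linear speedup is optimal and attainable.** Some worker must make $\Omega(\epsilon^{-\Gamma}/K)$ queries. Algorithm 1 matches this for $K\le\epsilon^{2-\Gamma}$, up to the logarithm at $\gamma=3$.

### 4.4 Proof Sketch

The hard instance has about $1/(\tau r)$ leaf keys, which must be found in order. Each costs about $1/(\pi\beta^2)$ queries. First-moment smoothness requires $\beta\gtrsim\tau r^{1-n}$, and the noise bound requires $\pi\gtrsim(\tau r/\beta)^{s'}$. The cost per key is then $(\tau r)^{-s'}\beta^{s'-2}$. For $s\le2$ the hardest choice is a constant bias. For $s>2$ it is the smallest permitted bias, and this is where $n$ enters.

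For the upper bound, an $n$-th difference of the noise at step $h$ is $O(h^n)$ in $L^1$ and $O(1)$ in $L^s$. For $s\ge2$ it is therefore $O(h^{\gamma/2})$ in $L^2$. The dyadic estimator converts this regularity into the same exponent. Appendix A gives the full proofs.

## 5 Conclusion

We determined the optimal accuracy exponent of stochastic bilevel optimization under first-moment smoothness, for every tail index and all smoothness orders. The exponent continues to improve beyond finite variance. We leave open the logarithmic factor at $\gamma=3$, the dependence on the condition number, and the optimal communication cost.

## Appendix A: Main Proof

Section A.1 states the published results we use. Sections A.2–A.5 prove the lower bound, and Sections A.6–A.8 prove the upper bound.

### A.1 Supporting Lemmas

These two lemmas are needed only for the upper bound. Let $h_\delta^*(x)$ and $Y_\delta^*(x)$ be the minimum value and the minimizer set of $h_\delta(x,\cdot)$.

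**Lemma A.1.** Under Assumption 3.1, the following hold for $\delta\in[0,\bar\delta]$.

1. [22] $\mathrm{dist}(y,Y_\delta^*(x))\le\|\nabla_2h_\delta(x,y)\|/\mu$.
2. [23] $\nabla h_\delta^*(x)=\nabla_1h_\delta(x,y)$ for every $y\in Y_\delta^*(x)$, and $\nabla g^*$ is $\ell(1+\kappa)$-Lipschitz.
3. [3] $\nabla\Phi$ exists and is Lipschitz, with a constant depending only on $\ell,\mu$. Moreover, $(\nabla h_\delta^*-\nabla g^*)/\delta\to\nabla\Phi$ as $\delta\downarrow0$.

**Lemma A.2** ([18] and Jensen's inequality). Martingale differences $Y_i$ in a Euclidean space satisfy
$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\sqrt2\Big(\sum_i\mathbb E\|Y_i\|^{\bar s}\Big)^{1/\bar s}.$$

### A.2 Characterizing the Tree Function

**Lemma A.3.** As functions of $(a_w)$, the $P_w$ have the following properties.

1. $0\le P_w\le V_{|w|}+\rho_{|w|}$, and $P_w$ is nondecreasing in every variable.
2. If $a_w<\frac12$, some node $u$ in the subtree of $w$ has $a_u<\frac12$ and $\partial P_w/\partial a_u\ge\rho_{|u|}$.
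3. In (4.2), $a_w$ occurs outside $\theta$ and $\psi$ only in the factor $1+a_w$. For $w>1$, that factor is multiplied by $\theta_{w-1}$.

*Proof.* We have $V_0=2$ and $V_j=2(V_{j-1}+\rho_{j-1})+2\rho_j$. Induction on $j=|w|$ gives $0\le I_w\le V_j$, and hence the bound on $P_w$.

In the same induction, $I_w$ is a sum of products of nonnegative nondecreasing functions. For $u\ne w$ we have $\partial_uP_w=(1-\theta_w)\partial_uI_w\ge0$. Also,
$$\partial_wP_w=\rho_j\chi(a_w)+\theta'(a_w)(V_j-I_w)+(1-\theta_w)\partial_wI_w,$$
and all three terms are nonnegative. This proves part 1.

For part 2, take $u=w$ if $a_w\ge\frac14$. Otherwise $\theta_w=0$, so $\partial_uP_w\ge\partial_uI_w$ for every $u$. For a leaf, take $u=w$. For an internal node there are three cases.

- If $a_{w_L}<\frac12$, apply induction to $w_L$.
- If $a_{w_L}\ge\frac12>a_{w_R}$, then $\theta_{w_L}=1$, and we apply induction to $w_R$.
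- If both are at least $\frac12$, then $\partial_wI_w=\rho_j$, and we take $u=w$.

The first sentence of part 3 is visible in (4.2). If $w$ is internal, then $w-1=w_R$. If $w>1$ is a leaf, let $u$ be the lowest right child on the path from $w$ to the root. Then $w-1$ is the left sibling of $u$. Thus $\theta_{w-1}$ is a factor of $\omega_u$, and hence of $\omega_w$. ∎

For a scalar function $F$ and a fixed point $X$, write
$$[F]_\rho=\sum_{i=0}^{p+2}\frac{\rho^i}{i!}\|\nabla^iF(X)\|.$$
The Leibniz rule gives $[FF']_\rho\le[F]_\rho[F']_\rho$.

**Lemma A.4.** Uniformly in $X$, $J$, $d$ and the keys,
$$\sum_{|w|=0}[\nu_w]_1\le C,\qquad[Q_j]_{\rho_j}\le C2^j .$$

*Proof.* Each derivative of $S$ is bounded independently of $d$. Indeed, rotation equivariance reduces the $i$-th derivative to dimension at most $i+1$, where it is bounded.

Fix $j$ and abbreviate $[\cdot]=[\cdot]_{\rho_j}$. A node $w$ of height $i\ge j$ satisfies
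$$[\theta_w]\le\theta_w+t_i,\qquad[1-\theta_w]\le1-\theta_w+t_i,\qquad t_i=C\rho_j/\rho_i .$$
Therefore, if the children of $w$ have height $i\ge j$,
$$[\nu_{w_L}]+[\nu_{w_R}]\le[\nu_w]\big([1-\theta_{w_L}]+[\theta_{w_L}][1-\theta_{w_R}]\big)\le[\nu_w](1+2t_i)(1+t_i).$$
Since $\sum_{i\ge j}t_i\le C$ and $[\nu_o]\le C$, we obtain $\sum_{|w|=i}[\nu_w]\le C$ for every $i\ge j$. This includes the first claim.

The case $i=j+1$ gives $\sum_{|w|=j}[\omega_w]\le C$, which is trivial when $j=J$. The bracket in (4.2) involves only heights $j$ and $j-1$, so its $[\cdot]$-norm is at most $C2^j$. Submultiplicativity finishes the proof. ∎

### A.3 Verifying the Assumptions

**Lemma A.5.** For a sufficiently small constant $c$, the instance (4.3) satisfies Assumption 3.1. Moreover,
$$a_o(x/r)<\tfrac12\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge c^2\tau/8 .$$

*Proof.* **Smoothness.** Lemma A.4 and the identity $2^j/\lambda_j=2^{j/2}\rho_j$ give
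$$\|\nabla^iG_j\|\le C\tau2^{j/2}(r\rho_j)^{2-i},\qquad i\le p+2 .$$
We have $\tau2^{J/2}\le\sqrt{\tau/r}\le1$. So for $i=2$, the sum over $j$ is at most $C$. For $3\le i\le p+2$, the $j$-th term is at most $C\tau r^{-p}\lambda_j\le C\lambda_j$, which is summable.

For small $c$, it follows that $g(x,\cdot)$ is $\mu$-strongly convex and $\|\nabla^2g\|\le\frac52\mu$. The derivatives of orders $3,\dots,p+2$ are at most $\ell/2$.

The quadratic $f$ has $\|\nabla^2f\|\le c^2$ and $\|\nabla_2f\|\le3c$. It is affine in $y$, so every $h_\delta$ is $\mu$-strongly convex in $y$ and hence PL.

**The lower solution.** Consider $y_j^*=c\tau rQ_j(x/r)/\lambda_j$. It satisfies
$$|y_j^*|\le Cc\,\tau2^{j/2}r\rho_j\le r\rho_j .$$
Each $y_j^*/(r\rho_j)$ therefore lies where $\phi'=1$. Thus $\nabla_2g(x,y^*)=0$, and $y^*$ is the minimizer. With $X=x/r$,
$$\Phi(x)=c^2\tau r\Big(-P_o(X)+\frac18\sum_w\frac{\|X_w\|^2}{\rho_{|w|}}\Big).$$
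Since $0\le P_o\le12\cdot2^J$, we get $\Phi(0)-\inf\Phi\le12c^2$. Also $y^*(0)=(c\tau r,0,\dots,0)$, so $g(0,0)-g^*(0)\le2\mu(c\tau r)^2$. Both are at most $\Delta_0$ for small $c$.

**The gradient.** Take the node $u$ supplied by Lemma A.3(2) for the root. Put
$$v=X_u/\rho_{|u|},\qquad t=\sqrt{1+\|v\|^2},\qquad a=a_u<\tfrac12,\qquad\Lambda=\partial_uP_o/\rho_{|u|}\ge1 .$$
Write $S=S(v)=ae_u+S^\perp$ with $S^\perp\perp e_u$. We have $v=tS$ and $\nabla S(v)=(I-SS^\top)/t$. Hence $\nabla_{x_u}\Phi=c^2\tau\,\mathsf g$, where
$$\mathsf g=\frac t4S-\frac\Lambda t(e_u-aS)=\Big(\frac{ta}4-\frac\Lambda t(1-a^2)\Big)e_u+\Big(\frac t4+\frac{\Lambda a}t\Big)S^\perp .$$

If $a\le-\frac12$, or if $|a|<\frac12$ and $t\le2$, the coefficient of $e_u$ is at most $-\frac18$.

If $t>2$, then $\|S\|^2>\frac34$. For $0\le a<\frac12$, the second component has norm at least $1/(2\sqrt2)$. For $a<0$,
$$\langle\mathsf g,S\rangle=\frac t4\|S\|^2-\frac{\Lambda a}t(1-\|S\|^2)\ge\frac38 .$$
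In every case $\|\mathsf g\|\ge\frac18$. ∎

We now fix the sampling parameters:
$$(\beta,\pi)=\begin{cases}\big(\tfrac12,\ (\tau r)^{s'}\big),&s\le2,\\[2pt] \big(\tfrac12\tau r^{1-n},\ r^{ns'}\big),&s>2.\end{cases}\tag{A.1}$$
Here $\beta\le\frac12$, because $n-1\le p$ and $\tau\le r^p$.

**Lemma A.6.** For small $c$, the samples satisfy Assumptions 3.2 and 3.3. For $(p,n,s)=(1,2,\infty)$ and $r=\tau$, their gradients are also $\ell$-Lipschitz in mean square.

*Proof.* We have
$$g(\cdot;\xi)-g=-2\mu c\,\tau r^2\phi(y_0/r)\sum_{|w|=0}\nu_w\langle Z_w-e_w,S(X_w)\rangle .$$
This function and all its derivatives have mean zero. For $1\le t\le\infty$, we have $\|Z_w-e_w\|_{L^t}\le2\pi^{1/t-1}/\beta$. Minkowski's inequality and Lemma A.4 give
$$\|\nabla^ig(z;\xi)-\nabla^ig(z)\|_{L^t}\le Cc\cdot\frac{\tau r^{2-i}\pi^{1/t-1}}{\beta},\qquad i\le p+2 .$$

By (A.1), the fraction equals $2$ for $(i,t)=(1,s)$. This proves Assumption 3.2 for small $c$.

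The fraction is at most $2$ for $t=1$ and $2\le i\le n+1$. Adding the population bounds from Lemma A.5 gives $\mathbb E\|\nabla^ig(z;\xi)\|\le\ell$ for these $i$. Integration along a segment proves Assumption 3.3.

In the special case, $\pi=\tau^2$ and $\beta=\frac12$. The fraction then equals $2$ for $(i,t)=(2,2)$, and the same integration applies in $L^2$. ∎

### A.4 Bounding the Progress of an Algorithm

**Lemma A.7.** Let $N_0=\lfloor2^{-13}/(\pi\beta^2)\rfloor\ge1$, $J\ge4$ and $d\ge512\log(8N_04^J)$. Draw the keys independently and uniformly. If an algorithm makes $N$ queries with $N+1\le N_02^J/4$, then
$$\mathbb P\big(a_o(\hat x/r)<\tfrac12\big)\ge\tfrac12 .$$

*Proof.* Condition on the algorithm's random seed. The workers have identical distributions, so we merge their samples into one sequence. Treat the output as query $N+1$, repeated indefinitely afterwards. Say that $x$ *hits* $w$ if $a_w(x/r)\ge\frac18$.

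We use one form of Hoeffding's inequality. If $e\in\{\pm d^{-1/2}\}^d$ has independent coordinates and $\|v\|\le1$, then
$$\mathbb P(\langle e-\mathbb Ee,v\rangle\ge t)\le e^{-dt^2/2}.\tag{A.2}$$

**First step: a simulated run.** Let $w_1<\dots<w_{2^J}$ be the leaves. Define $g_i(\cdot;\xi)$ by replacing $\theta(a_w)$ and $\psi(a_w)$ with zero for all $w\ge w_i$. By Lemma A.3(3), it depends only on the keys $e_w$ with $w<w_i$ and the variables $Z_w$ with $w\le w_i$. It agrees with $g(\cdot;\xi)$ near any point that hits no $w\ge w_i$.

The simulation starts in stage $1$. If a query made in stage $i$ hits $w_i$, the stage increases by one; after stage $2^J$ the simulation stops. Unless it has stopped, it answers the query using $g_{i'}$, where $i'$ is the updated stage.

Call a query *lucky* if it is made in stage $i$ and hits a node $w>w_i$. The event that a given query is made in stage $i$, and its location on that event, depend only on the data of nodes up to $w_i$. They are therefore independent of $e_w$. By (A.2), the probability of a lucky query among the first $N+1$ is at most
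$$(N+1)2^{J+1}e^{-d/128}\le\tfrac14 .$$
Without a lucky query, the real and simulated runs agree until the simulation stops.

**Second step: the length of a stage.** Let $T_i$ count the queries made in stage $i$, with $T_i=\infty$ if the stage is never reached or never ends. Let $\mathcal F_i$ be generated by the keys and all sample components of nodes before $w_i$. It determines $T_1,\dots,T_{i-1}$ and the run before the first answer from $g_i$. It is independent of $e=e_{w_i}$ and the copies of $Z_{w_i}$.

Condition on $\mathcal F_i$, and suppose stage $i$ is reached. At most $N_0$ answers from $g_i$ precede the $N_0$-th query of this stage. Each exposes at most one new copy of $Z_{w_i}$. Given $e$ the copies are i.i.d., so we may supply them from a list $Z^1,Z^2,\dots$ in order of first use.

Continue the run as though no hit occurred. This defines $N_0$ points that are functions of $Z^1,\dots,Z^{N_0}$. If $T_i\le N_0$, one of these points hits $w_i$.

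Given these copies, the coordinates of $\sqrt d\,e$ are independent. By Bayes' rule, coordinate $l$ has mean
$$\tanh\big(\operatorname{artanh}(\beta)\,\Sigma_l\big),\qquad\Sigma_l=\sum_{t\le N_0}b^tO_l^t .$$
Let $\bar e$ be the conditional mean of $e$. Since $\operatorname{artanh}\beta\le2\beta$,
$$\mathbb E\|\bar e\|^2\le4\beta^2\big(N_0\pi+(N_0\pi\beta)^2\big)\le2^{-10}.$$
Thus $\|\bar e\|>\frac1{16}$ has probability at most $\frac14$. When $\|\bar e\|\le\frac1{16}$, (A.2) bounds the conditional probability of any hit by $N_0e^{-d/512}\le\frac14$. Hence
$$\mathbb P(T_i>N_0\mid\mathcal F_i)\ge\tfrac12 .$$

**Third step: all stages.** If the simulation stops within $N+1$ queries, at most a quarter of the $T_i$ exceed $N_0$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-2^J/8)<\frac14$.

So with probability at least $\frac12$, the simulation has not stopped and no query is lucky. The root comes after every leaf, so on this event the real output does not hit the root. ∎

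### A.5 Proof of Theorem 4.1

Fix $c$ as in Lemmas A.5 and A.6, and put $\tau=32\epsilon/c^2$. Take $r=\tau^{1/p}$ if $\gamma<3$, and $r=1$ otherwise. By (A.1),
$$\pi\beta^2=\tfrac14(\tau r)^{s'}\quad(s\le2),\qquad\pi\beta^2=\tfrac14\tau^2r^{2-\gamma}\quad(s>2).$$
This tends to zero with $\epsilon$. Lemma A.7 therefore applies with $d=O(\log\frac1\epsilon)$, for a query budget of order
$$\frac1{\tau r\,\pi\beta^2}\asymp\begin{cases}(\tau r)^{-1-s'},&s\le2,\\ \tau^{-3}r^{\gamma-3},&s>2.\end{cases}$$
In both cases this is $\Theta(\epsilon^{-\Gamma})$.

By Lemmas A.5 and A.7, the average over keys of $\mathbb E\|\nabla\Phi(\hat x)\|$ is at least $c^2\tau/16=2\epsilon$. Some fixed choice of keys attains this bound. The dimensions are $d_1=(2^{J+1}-1)d$ and $d_2=J+1$.

The simulation used only local equality of sample functions. It therefore also covers values and derivatives of every order. ∎

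### A.6 Characterizing the Interaction of the Three Variables

From here on, the instance is arbitrary and $r$ is the parameter of Algorithm 1.

**Lemma A.8.** Let $y^*\in Y^*(x)$ and $H=\nabla^2_{22}g(x,y^*)$. For any $v$, let $A^*,R^*$ be the values of $A,R$ at $(x,y^*,v)$. Then
$$\langle R^*,HR^*\rangle\ge\mu\|R^*\|^2,\qquad\|A^*-\nabla\Phi(x)\|\le\kappa\|R^*\| .$$

*Proof.* We have $H\succeq0$. Expanding the PL inequality at $y^*+te$ as $t\to0$ gives $\|He\|^2\ge\mu\langle e,He\rangle$. So every nonzero eigenvalue of $H$ is at least $\mu$.

Comparing $y$ with its nearest minimizer and using Lemma A.1(1–2), we get
$$\|\nabla_1g(x,y)-\nabla g^*(x)\|\le\kappa\|\nabla_2g(x,y)\|.\tag{A.3}$$
Expanding this at $y^*$ gives $\|\nabla^2_{12}g(x,y^*)e\|\le\kappa\|He\|$ for all $e$.

Let $y_\delta\in Y_\delta^*(x)$ be nearest to $y^*$. Lemma A.1(1) gives $\|y_\delta-y^*\|\le\kappa\delta$. Along a sequence $\delta\downarrow0$, the quotient $(y_\delta-y^*)/\delta$ thus converges to some $v^*$.

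Dividing $\nabla_2h_\delta(x,y_\delta)=0$ by $\delta$ gives $R(x,y^*,v^*)=0$ in the limit. Lemma A.1(2–3) likewise gives $A(x,y^*,v^*)=\nabla\Phi(x)$. Therefore
$$R^*=H(v-v^*),\qquad A^*-\nabla\Phi(x)=\nabla^2_{12}g(x,y^*)(v-v^*).$$
In particular $R^*$ lies in the range of $H$. Both claims follow. ∎

**Lemma A.9.** Let $\mathcal E_t=\|\hat{\mathcal G}_t-\mathcal G(W_t)\|$. For small $\eta$, every run satisfies $\|v_t\|\le4\kappa$, $\|W_{t+1}-W_t\|\le C\eta$, and
$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|\le\frac C{\eta T}+C\eta+\frac CT\sum_{t<T}\mathcal E_t .$$

*Proof.* The first two claims follow from the updates once $\eta_v\le4\kappa$. On $\|v\|\le4\kappa$, the maps $A$ and $R$ are $\bar\ell$-Lipschitz, and $R$ is bounded. We repeatedly use
$$\|a\|\,\|\mathrm{dir}(\hat a)-\mathrm{dir}(a)\|\le2\|\hat a-a\|.\tag{A.4}$$

Write $(A_t,R_t,D_t)=\mathcal G(W_t)$. Apply Lemma A.8 at the minimizer $y^*$ nearest to $y_t$, for which $\|y_t-y^*\|\le\|D_t\|/\mu$.

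**The variable $x$.** We have $\|A_t-\nabla\Phi(x_t)\|\le C(\|R_t\|+\|D_t\|)$. Smoothness of $\Phi$ and (A.4) give
$$\Phi(x_{t+1})-\Phi(x_t)\le-\eta\|\nabla\Phi(x_t)\|+C\eta(\|R_t\|+\|D_t\|+\mathcal E_t+\eta).\tag{A.5}$$

**The variable $v$.** Let $H_t=\nabla^2_{22}g(x_t,y_t)$. Up to a vector of norm at most $\bar\ell(\eta_x+\eta_y)=\mu\eta_v/4$, the increment $R_{t+1}-R_t$ equals
$$H_t(v_{t+1}-v_t)=-\frac{\eta_v}{4\kappa}\big(R_t-\nabla_2f(x_t,y_t)\big)-\eta_vH_t\,\mathrm{dir}(\hat R_t).$$
The first term has inner product at most $\mu\eta_v\|R_t\|/4$ with $R_t$. For the second, Lemma A.8 and (A.4) give
$$\langle R_t,H_t\,\mathrm{dir}(\hat R_t)\rangle\ge\langle R^*,H\,\mathrm{dir}(\hat R_t)\rangle-C\|D_t\|\ge\mu\|R_t\|-C(\|D_t\|+\mathcal E_t).$$
Since $\|R_{t+1}-R_t\|\le C\eta$, we obtain
$$\tfrac12\|R_{t+1}\|^2-\tfrac12\|R_t\|^2\le-\tfrac12\mu\eta_v\|R_t\|+C\eta(\|D_t\|+\mathcal E_t+\eta).\tag{A.6}$$

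**The variable $y$.** Put $\Psi_t=g(x_t,y_t)-g^*(x_t)$. The function $g-g^*$ has a Lipschitz gradient. By (A.3), (A.4) and $\eta_y=2\kappa\eta$,
$$\Psi_{t+1}-\Psi_t\le-\kappa\eta\|D_t\|+C\eta(\mathcal E_t+\eta).\tag{A.7}$$

Add to (A.5) a constant multiple of (A.6) large enough to cancel $\|R_t\|$. Then add a constant multiple of (A.7) large enough to cancel $\|D_t\|$. The resulting potential
$$\Phi(x_t)-\inf\Phi+C_1\|R_t\|^2+C_2\Psi_t$$
is nonnegative and initially at most $C$. Summing over $t$ proves the lemma. ∎

### A.7 Bounding Gradient Errors

Fix a worker. Let $\mathcal N(W)$ be its surrogate $\mathcal G_r(W;\xi)$ minus the mean of that surrogate.

**Lemma A.10.** Suppose the $v$-components of $W,W'$ are $O(1)$. Then $\|\mathcal N(W)\|_{L^{\bar s}}\le CM_L$. If also $\|W-W'\|=O(2^lr)$ with $0\le l\le L$, then
$$\|\mathcal N(W)-\mathcal N(W')\|_{L^{\bar s}}\le CM_l .$$

*Proof.* Let $\zeta(z)$ be the centered sample gradient of $f^{(k)}$ or $g^{(k)}$. Define
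$$\Delta_e\zeta(z)=\zeta(z+e)-\zeta(z),\qquad\Omega_j(h)=\sup_{z,\ \|e\|\le h}\|\Delta_e^j\zeta(z)\|_{L^{\bar s}}\le2^j\sigma .$$

**First step: interpolation.** We claim that
$$\Omega_2(h)\le Ch^\alpha,\qquad\Omega_1(h)\le Ch^{\alpha/2}.\tag{A.8}$$
This is immediate if $\alpha=0$. Otherwise $s>2$ and $n\ge1$, and
$$\Delta_e^n\nabla F(z;\xi)=\int_{[0,1]^{n-1}}\Delta_e\nabla^nF\big(z+(t_1+\dots+t_{n-1})e;\xi\big)[e,\dots,e]\,dt .$$
Assumption 3.3 therefore gives $\|\Delta_e^n\zeta\|_{L^1}\le2\ell\|e\|^n$, while Assumption 3.2 gives $\|\Delta_e^n\zeta\|_{L^s}\le2^n\sigma$. Hölder's inequality in the form
$$\|Y\|_{L^2}\le\|Y\|_{L^1}^{1-s'/2}\|Y\|_{L^s}^{s'/2}$$
yields $\Omega_n(h)\le C\min\{1,h^{\gamma/2}\}\le Ch^\alpha$.

We lower the order by Marchaud's argument [24]. The identity $\Delta_{2e}^j=(2+\Delta_e)^j\Delta_e^j$ gives
$$\Omega_j(h)\le2^{-j}\Omega_j(2h)+C\Omega_{j+1}(h).$$
Iterating and using boundedness, we get $\Omega_j(h)\le C\sum_{i\ge0}2^{-ij}\Omega_{j+1}(2^ih)$. So a bound $Ch^a$ passes from $\Omega_{j+1}$ to $\Omega_j$ whenever $a<j$.

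Since $\alpha<2$, this proves the first part of (A.8); for $n=1$, use $\Omega_2\le2\Omega_1$. Boundedness then gives $\Omega_2(h)\le Ch^{\alpha/2}$. The second part follows because $\alpha/2<1$.

**Second step: difference quotients.** For $\|e\|=O(1)$, put $\Xi_h(z,e)=\Delta_{he}\zeta(z)/h$. Then $\Xi_h-\Xi_{2h}=-\Delta_{he}^2\zeta/(2h)$, so
$$\|\Xi_r-\Xi_{2^lr}\|_{L^{\bar s}}\le CM_l.\tag{A.9}$$
Since $2^Lr=1$ and $M_L\ge1$, it follows that $\|\Xi_r\|_{L^{\bar s}}\le CM_L$.

Now let $h=2^lr$, and suppose $\|z-z'\|+\|e-e'\|=O(h)$. We have
$$h\big(\Xi_h(z',e')-\Xi_h(z,e)\big)=\Delta_{he}\Delta_{z'-z}\zeta(z)+\zeta(z'+he')-\zeta(z'+he).$$
A mixed difference is the difference of the two centered second differences along the diagonals of its parallelogram. The right side therefore has norm at most
$$2\Omega_2(Ch)+\Omega_1(Ch^2)\le Ch^\alpha.$$
With (A.9), this gives $\|\Xi_r(z',e')-\Xi_r(z,e)\|_{L^{\bar s}}\le CM_l$.

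Because $\sum_i\Pi_i'(0)=0$, the finite-difference part of $\mathcal N$ is $\sum_i\Pi_i'(0)\,\Xi_r(z,(0,iv))$. The remaining parts are components of some $\zeta$. They are bounded by $\sigma$, and their increments are at most $Ch^{\alpha/2}\le Ch^{\alpha-1}\le CM_l$. ∎

**Lemma A.11.** For every $t$, $\mathbb E\,\mathcal E_t\le C\eta$.

*Proof.* By Lemma A.9, all arguments of $\mathcal G_r$ have bounded $v$-components. Let $\mathcal G_r(W)$ denote the mean over samples and workers.

The weights $\Pi_i'(0)$ differentiate polynomials of degree at most $p$ exactly. The map $a\mapsto\nabla g(x,y+arv)$ differs on $[0,p]$ from its Taylor polynomial of degree $p$ by $O(r^{p+1})$. Hence
$$\|\mathcal G_r(W)-\mathcal G(W)\|\le Cr^p=C\eta.\tag{A.10}$$

**Rules (a) and (b).** Suppose $m$ divides $t$, and trace the recursion back to rule (a), which has level $L$. The level strictly increases along the way, so each level occurs at most once. The conditional means telescope to $\mathcal G_r(W_t)$.

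At level $l<L$, the two points are within $C\eta m2^l=C2^lr$. Lemmas A.2 and A.10 bound the expected error of the level-$l$ batch by $CM_lB_l^{-1/q}$, also for $l=L$. By (4.4), $\sum_lM_lB_l^{-1/q}=\eta$. Together with (A.10), this proves the claim when $m$ divides $t$.

**Rule (c).** Any other $t$ adds fewer than $m$ uses of rule (c). Its weights sum to zero and are $O(1/m)$. Its evaluation points are within $O(r)$ of one another.

Consider one such step, at time $j$, and put
$$\varphi(a)=\mathcal G\big(W_{j-1}+am(W_j-W_{j-1})\big).$$
For bounded $v$, the derivative of $\mathcal G$ of order $p-1$ is $C$-Lipschitz. On $[0,p]$, the function $\varphi$ is therefore a polynomial of degree at most $p-1$ plus a remainder of norm at most $Cr^pa^p$.

The weights reproduce the increment of that polynomial from $0$ to $1/m$ exactly. Using (A.10) as well, the conditional mean of the estimated increment is within $C\eta/m$ of $\mathcal G(W_j)-\mathcal G(W_{j-1})$. The total added bias is at most $C\eta$.

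Each step uses $B'\ge B_0/m$ samples in total. By Lemma A.10, each sample contributes a martingale difference of $L^{\bar s}$-norm at most $CM_0/(mB')$. There are at most $mB'$ of these. Lemma A.2 bounds the expected norm of their sum by
$$CM_0(mB')^{-1/q}\le CM_0B_0^{-1/q}\le C\eta.\qquad∎$$

### A.8 Proof of Theorem 4.2

Lemmas A.9 and A.11, with $T=\eta^{-2}$, give $\mathbb E\|\nabla\Phi(\hat x)\|\le C\eta$. Choose the least $L$ with $C\eta\le\epsilon$. Then $\eta=\Theta(\epsilon)$.

Each iteration uses one network average, and each sample costs $O(1)$ queries. Level $l$ is used at most $T/(m2^l)$ times, and rule (c) at most $T$ times. By (4.4), the number of queries per worker is at most
$$CT+\frac{CT}{mK}\sum_{l=0}^L2^{-l}B_l=CT+\frac CK\cdot\frac{U^{q+1}}{\eta^{q+1}r}.$$
It remains to bound $U^{q+1}/(\eta^{q+1}r)$.

- **Case $s\le2$.** Here $\alpha=0$ and $M_l\le2/r$, so $U^{q+1}\le Cr^{-q}$. The quantity is $O((\eta r)^{-1-s'})$.

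- **Case $s>2$ and $\gamma<3$.** Here $q=2$ and $\alpha=\gamma/2<\frac32$. Fix $b$ with $\max\{0,\alpha-1\}<b<\frac12$. Then $M_l\le Cr^{\alpha-1}2^{bl}$, so $U^3\le Cr^{\gamma-2}$. The quantity is $O(\eta^{-3}r^{\gamma-3})$.

- **Case $\gamma\ge3$.** Here $q=2$ and $\alpha\ge\frac32$, so $2^{-l}M_l^2\le Cr(2^lr)^{2\alpha-3}$. For $\gamma>3$ this gives $U^3\le Cr$, and the quantity is $O(\eta^{-3})$. For $\gamma=3$ it gives $U^3\le Cr(L+1)^3$, and the quantity is $O(\eta^{-3}\log^3(1/\eta))$.

Substituting $r=\eta^{1/p}$ gives the exponent $\Gamma$ in each case. ∎
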